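# Subsampling Can Be Magic: When Small Batch Sizes Win in Differentially Private Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the full batch gives the best privacy–utility trade-off in differentially private stochastic gradient descent (DP-SGD) when compute is free. Analyses of the gradient variance suggest that it always does, and we prove otherwise. For convex problems whose minimiser is aligned with the second moment of the gradients, we determine the minimax error over all optimisers built on the noisy gradients of DP-SGD, as a function of the batch size and up to universal constants. This error increases with the batch size: small batches can reach roughly the square of the full-batch error. With preconditioned clipping and low-rank gradients, the error drops to the known-subspace rate below a critical batch size, up to logarithmic factors. On any convex class, the full batch catches up to within $\alpha$ given $O(1/\alpha)$ times as much data, and this factor is nearly optimal. Without convexity, unmodified DP-SGD can need exponentially fewer samples than every full-batch optimiser.

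## 1 Introduction

DP-SGD (Bassily et al., 2014; Abadi et al., 2016) trains a model from noisy sums of clipped gradients over random batches. Its privacy analysis rests on subsampling amplification, yet its best empirical results come from very large batches (De et al., 2022).

Räisä et al. (2024) explained this by splitting the variance of the gradient estimate in two. The part due to injected noise is asymptotically independent of the subsampling rate $q$, and the part due to subsampling falls as $q$ grows. They concluded that subsampling saves compute but does not improve utility. Their theorems concern the variance of a gradient estimate, whereas this conclusion concerns the trained model. We study the conclusion directly. At a fixed privacy level, can subsampling give a smaller error than every way of using full-batch noisy gradients?

It can. The injected noise has a known covariance, while the covariance of the subsampling noise is proportional to the second moment of the per-example gradients. A run with small batches therefore measures this matrix under the privacy guarantee that it already has. The measurement can then be used to filter out most of the injected noise.

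Let $n$ be the number of examples, $d$ the dimension and $B=qn$ the expected batch size. Let $\tau=\sqrt{d\ln(1/\delta)}/(n\epsilon)$ be the classical error of private convex optimisation. Our contributions are as follows.

1. In Section 5, we grade convex Lipschitz problems by an eigenvalue scale $\gamma$ and a misalignment $\rho$. We prove that the best error of any optimiser with batch size $B$ has order
$$\tau\,\min\Big\{1,\ \rho+\frac1{\sqrt{\gamma d}}+\tau\sqrt{\frac{B}{\gamma(1-q)}}\Big\}.$$
For $d=n$, $\rho=0$, $\delta=1/n$ and fixed $\gamma,\epsilon$, this is $\sqrt B/n$ up to logarithmic factors. The lower bound allows any number of steps and any post-processing.
2. In Section 5.1, we allow preconditioning before clipping. For gradients in an unknown low-dimensional subspace, small batches then remove the factor $\sqrt d$, while large batches still have error of order $\tau$.
3. In Section 6, we bound the gain from subsampling on every convex class, and show that the bound is tight up to logarithmic factors.
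4. In Section 7, we show that the gain can occur without changing the optimiser. Projected DP-SGD beats all full-batch optimisers by an unbounded factor in error on a linear problem, and by an exponential factor in sample size on a smooth non-convex problem.

### 1.1 Related Work

Kalinin (2024) completed the one-step noise comparison of Räisä et al. (2024). Recent comparisons of samplers also judge them by the noise they require (Dong & Özgür, 2026; McKenna & Ganesh, 2026). Menart & Nikolov (2025) prove lower bounds on running time in an oracle model similar to ours.

The closest evidence for our conclusion comes from Sander et al. (2023; 2024). They observe that small batches can train better at equal effective noise, and they analyse the implicit bias of noisy SGD. They do not separate the two regimes at equal privacy. Without privacy, Amir et al. (2021) and Abbe et al. (2021) separate minibatch from full-batch methods under limits on iterations or precision. We know of no earlier result in which the optimal private error increases with the batch size.

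Gradient subspaces have been estimated from public data (Zhou et al., 2021; Kairouz et al., 2021) and by dedicated private mechanisms (Dwork et al., 2014; Singhal & Steinke, 2021). We use the noisy gradients themselves. Several of our ingredients are borrowed. Tang et al. (2024) subtract the known noise variance from a second-moment estimate, and Lemma 4.2 is a case of private mirror descent (Talwar et al., 2014). Section 5.1 adapts the recursive preconditioning of Kamath et al. (2019).## 2 Background

### 2.1 Differential privacy and DP-SGD

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(x)\in E)\le e^\epsilon\Pr(\mathcal M(x')\in E)+\delta$ for all events $E$ and all datasets $x,x'$ that differ by adding or removing one example. Throughout, $0<\epsilon\le1$, $0<\delta\le\epsilon^2/100$, and
$$\lambda=\ln(1/\delta),\qquad \mu=\epsilon/\sqrt\lambda,\qquad \tau=\sqrt d/(n\mu).$$
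The value of $n$ used in hyperparameters is public. The symbols $\lesssim$ and $\asymp$ hide universal constants.

At step $t$, DP-SGD includes each example in a batch $\mathcal B_t$ independently with probability $q$. After division by the clipping threshold $C_t$, it releases
$$Y_t=\sum_{i\in\mathcal B_t}h_t(\nabla\ell_i(\theta_t))+\sigma_tZ_t,\qquad h_t(g)=\frac{g}{\max\{C_t,\|g\|\}},\tag{1}$$
where the $Z_t\sim\mathcal N(0,I)$ are independent. Tight accounting uses the pair
$$P=\bigotimes_{t=1}^T\big((1-q)\mathcal N(0,\sigma_t^2)+q\mathcal N(1,\sigma_t^2)\big),\qquad Q=\bigotimes_{t=1}^T\mathcal N(0,\sigma_t^2).$$
We call the schedule $(\sigma_1,\dots,\sigma_T)$ *admissible* if $(P,Q)$ and $(Q,P)$ both satisfy the DP inequality. The releases are then jointly $(\epsilon,\delta)$-DP for any adaptively chosen points $\theta_t$ and maps $h_t$ into the unit ball (Zhu et al., 2022).

### 2.2 Kullback–Leibler Divergence

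We use the chain rule, joint convexity and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the Donsker–Varadhan inequality
$$\mathbb E_Pf\le \mathrm{KL}(P,Q)+\ln\mathbb E_Qe^f.\tag{2}$$

## 3 Optimisers

A *problem* consists of differentiable losses $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, with average $F$. The domain $\Theta$ is the unit ball unless stated otherwise. A problem is *convex* if every loss is convex and 1-Lipschitz.

**Definition 3.1.** A *rate-$q$ optimiser* fixes an admissible schedule of any length. It chooses each $\theta_t\in\mathbb R^d$ and $C_t>0$ as an arbitrary randomised function of the earlier releases (1), and finally outputs $\hat\theta\in\Theta$. Its *error* is $\mathbb EF(\hat\theta)-\min_\Theta F$. We write $R_q(\mathcal C)$ for the minimax error on a class $\mathcal C$.

A *generalised* optimiser may also choose each $h_t$ adaptively to be any odd measurable map into the unit ball.

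Optimisers include DP-SGD with any step sizes, momentum, Adam, averaging or denoising. Generalised optimisers add per-layer clipping, per-example signs, and linear projection or preconditioning before clipping.

Define the *cost* of a schedule as $\Lambda=q^2\sum_t\sigma_t^{-2}$. The first part of the next lemma is the moments accountant bound of Abadi et al. (2016) with explicit constants. The second is a constant-factor, finite-step form of the linear law of Räisä et al. (2024).

**Lemma 3.2.**

1. If $\Lambda\le\mu^2/128$ and every $\sigma_t^2\ge16\lambda/\epsilon$, the schedule is admissible.
2. If the schedule is admissible and $q\ge16\delta/\epsilon$, then $\Lambda\le128\mu^2$.

*Proof.* See Appendix A.1. ∎

**Lemma 3.3.** Let $q\ge16\delta/\epsilon$. Run a generalised optimiser on a problem $\ell$, and for another problem $\ell'$ put
$$\Delta_t=\sum_{i\in\mathcal B_t}\big(h_t(\nabla\ell_i(\theta_t))-h_t(\nabla\ell_i'(\theta_t))\big).$$
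The output laws $\nu_\ell,\nu_{\ell'}$ satisfy
$$\mathrm{KL}(\nu_\ell,\nu_{\ell'})\le\sum_t\frac{\mathbb E\|\Delta_t\|^2}{2\sigma_t^2}\le\frac{64\mu^2}{q^2}\max_t\mathbb E\|\Delta_t\|^2.$$

*Proof.* Given the past and the batch, the two releases are Gaussians whose means differ by $\Delta_t$. Apply convexity to the batch, the chain rule to the steps, and then Lemma 3.2. ∎

## 4 The Subsampling Variance as a Signal

For a convex problem, let $g_i=\nabla\ell_i(0)$ and $M=\frac1n\sum_ig_ig_i^\top$, so that $\operatorname{tr}M\le1$. A release $Y$ at $\theta=0$ with threshold 1 satisfies
$$\operatorname{Cov}\Big(\frac{Y}{qn}\Big)=\underbrace{\frac{1-q}{qn}M}_{\text{depends on the data}}+\underbrace{\frac{\sigma^2}{q^2n^2}I}_{\text{known}}.\tag{3}$$
The diagonal of (3) is the variance decomposition of Räisä et al. (2024). Along an eigenvector of $M$ with eigenvalue $\gamma$, the subsampling standard deviation is
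$$\kappa=\sqrt{\gamma(1-q)/(qn)}.$$
We take $\sigma=qn\kappa$, which makes the two terms equal in that direction. Each release then costs $1/(n\kappa)^2$, so more subsampling variance buys more measurements of $M$.

From $2m$ such releases, form
$$X_j=\frac{Y_{2j}-Y_{2j-1}}{\sqrt2\,\sigma},\qquad \hat A=\frac1m\sum_{j=1}^mX_jX_j^\top-I.$$
By (3), $\hat A$ is an unbiased estimate of $A=M/\gamma$.

**Lemma 4.1.** If $\sigma\ge1$, then $\mathbb E\langle u,X_1\rangle^4\le4(\mathbb E\langle u,X_1\rangle^2)^2$ for every $u$. If also $\gamma d\ge1$, then
$$\mathbb E\|(\hat A-A)u\|^2\le\frac{8d}m\,u^\top(A+I)u,\qquad \mathbb E\|\hat A-A\|_F^2\le\frac{16d^2}m.$$

*Proof.* The variable $\langle u,X_1\rangle$ is the sum of a Gaussian and independent symmetric terms bounded by $\|u\|$. Its variance is $v=u^\top(A+I)u\ge\|u\|^2$, so its fourth moment is at most $3v^2+\|u\|^2v\le4v^2$.

Applying Cauchy–Schwarz to each coordinate gives
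$$m\,\mathbb E\|(\hat A-A)u\|^2\le\mathbb E\big[\langle u,X_1\rangle^2\|X_1\|^2\big]\le4v\operatorname{tr}(A+I)\le8dv.$$
Summing over an orthonormal basis gives the last claim. ∎

Write $\|x\|_H^2=x^\top Hx$.

**Lemma 4.2.** Let $qn\ge\lambda/\epsilon$ and $\theta^*\in\Theta$. Let $0\prec H\preceq I$ be determined by earlier releases, with $\mathbb E\|\theta^*\|_{H^{-1}}^2\le5$ and $\mathbb E\operatorname{tr}H\le D$ for a known $D\ge1$. On a convex problem, further releases of total cost $\mu^2/256$, all with $\sigma_t^2\ge16\lambda/\epsilon$, achieve
$$\mathbb E[F(\hat\theta)-F(\theta^*)]\le36\sqrt D/(n\mu).$$

*Proof.* Take $T=\lceil(n\mu)^2\rceil$, $\sigma_t^2=256Tq^2/\mu^2$, $C_t=1$ and $\hat g_t=Y_t/(qn)$. Start at $\theta_1=0$, and let $\theta_{t+1}$ be the projection of $\theta_t-\eta H\hat g_t$ onto $\Theta$ in the norm $\|\cdot\|_{H^{-1}}$. Then
$$2\eta\langle\hat g_t,\theta_t-\theta^*\rangle\le\|\theta_t-\theta^*\|_{H^{-1}}^2-\|\theta_{t+1}-\theta^*\|_{H^{-1}}^2+\eta^2\|\hat g_t\|_H^2.$$
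The estimate $\hat g_t$ is conditionally unbiased. Since $\mathbb E|\mathcal B_t|^2\le2(qn)^2$,
$$\mathbb E\|\hat g_t\|_H^2\le2+256TD/(n\mu)^2\le258TD/(n\mu)^2.$$
Sum over $t$ and use convexity. The average iterate has expected gap at most $5/(2\eta T)+129\eta TD/(n\mu)^2$, and minimising over $\eta$ gives the claim. ∎

## 5 The Optimal Error at Each Subsampling Rate

**Definition 5.1.** The class $\mathcal P(\gamma,\rho)$ contains the convex problems that have a minimiser $\theta^*$ with $\|\theta^*-Mw\|\le\rho$ for some $\|w\|\le1/\gamma$.

The condition holds if $\theta^*$ is within $\rho$ of the span of the eigenvectors of $M$ with eigenvalue at least $\gamma$. No rank bound or eigengap is required. In logistic regression, $M$ is a quarter of the second moment of the features, so this is a standard source condition. Every convex problem belongs to $\mathcal P(\gamma,1)$.

In this section we assume
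$$d\ge2,\qquad 0<\gamma\le\tfrac18,\qquad\tau\le\tfrac18,\qquad\delta\le\tfrac1n,\qquad qn\ge\frac{32\lambda}{\gamma\epsilon}.\tag{4}$$
These imply $q\ge16\delta/\epsilon$ and $\kappa\le\gamma$.

**Theorem 5.2.** Under (4), for every $\rho\in[0,1]$,
$$R_q(\mathcal P(\gamma,\rho))\asymp\tau\,\min\Big\{1,\ \rho+\frac1{\sqrt{\gamma d}}+\frac\tau\kappa\Big\},\tag{5}$$
where $\tau/\kappa=\infty$ if $q=1$.

*Proof.* We prove the upper bound here. If $\tau>\kappa/32$ or $\gamma d<1$, apply Lemma 4.2 with $H=I$ and $D=d$.

Otherwise, compute $\hat A$ with $m=\lfloor(n\mu\kappa)^2/512\rfloor$. This costs at most $\mu^2/256$, and $d/m\le1024\tau^2/\kappa^2$. We also have $\sigma^2\ge16\lambda/\epsilon$. For $q\le1/2$ this follows from (4), and for $q>1/2$ it follows from $\sigma\ge16n\tau\ge16/\mu$.

Put $u=\gamma w$. Then $\|u\|\le1$ and $\|\theta^*-Au\|\le\rho$, so $u^\top Au\le2$. By unbiasedness and Lemma 4.1, the residual $e=\theta^*-\hat Au$ satisfies
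$$\mathbb E\|e\|^2\le\rho^2+24d/m=:\phi^2.$$
Let $\hat A$ have eigenvalues $a_k$ and orthonormal eigenvectors $f_k$. Give $H$ the same eigenvectors and the eigenvalues
$$H_k=\min\{1,\max\{a_k^2,\phi^2\}\}.$$
In this basis $\theta_k^*=a_ku_k+e_k$, and therefore
$$(\theta_k^*)^2/H_k\le(\theta_k^*)^2+2u_k^2+2e_k^2/\phi^2.$$
It follows that $\mathbb E\|\theta^*\|_{H^{-1}}^2\le5$.

For $x\ge0$ we have $\min\{1,(x+y)^2\}\le2x+2y^2$. Taking $x=f_k^\top Af_k$ and $y=f_k^\top(\hat A-A)f_k$ gives
$$\mathbb E\operatorname{tr}H\le d\phi^2+2\operatorname{tr}A+2\,\mathbb E\|\hat A-A\|_F^2\le2/\gamma+3d\phi^2.$$
Lemma 4.2 now gives the upper bound in (5), and the combined schedule is admissible by Lemma 3.2.

For the lower bound, we use gradients $\pm v$ that almost cancel, so that an optimiser learns $v$ only from their small mean and from the subsampling fluctuation. The full argument is in Appendix A.2. ∎

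The subsampling standard deviation thus enters the optimal error in the denominator. The same holds for the population risk.

**Corollary 5.3.** Let the losses be i.i.d. and of the form $\psi_i(\langle x_i,\theta\rangle)$, with $\|x_i\|\le1$ and $\psi_i$ convex, differentiable, 1-Lipschitz and zero at zero. Impose Definition 5.1 on the population objective and on $\mathbb EM$. Under (4), the minimax excess population risk has the order of $n^{-1/2}$ plus the right-hand side of (5).

*Proof.* See Appendix A.3. ∎

For example, take $d=n^{3/2}$, $\rho=0$, $\delta=1/n$ and fixed $\gamma,\epsilon$. Up to logarithmic factors, small batches attain the non-private rate $n^{-1/2}$, while the best full-batch rate is $n^{-1/4}$.

### 5.1 Preconditioned clipping

More freedom in clipping widens the gap. Let $\mathcal L(\gamma)$ contain the convex problems for which all gradients $\nabla\ell_i(\theta)$ lie in some subspace $V$ with $M\succeq\gamma\Pi_V$. Here $\Pi_V$ is the orthogonal projector, and $V$ is unknown to the optimiser. Necessarily $\dim V\le1/\gamma$, and some minimiser lies in $V$.

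**Theorem 5.4.** There is a universal $c>0$ such that the following hold under (4).

1. If $\tau\le c\kappa/\ln^2n$, some generalised rate-$q$ optimiser has error $\lesssim\sqrt{\ln n}/(\sqrt\gamma\,n\mu)$ on $\mathcal L(\gamma)$.
2. If $\tau\ge128\kappa$ and $d\ge4096$, every generalised rate-$q$ optimiser has worst-case error at least $\tau/256$ on $\mathcal L(\gamma)$.

*Proof.* For the first part, we stretch the complement of the current estimate of $V$ before clipping and measure $M$ again. Each round halves the estimation error. The second part uses only the oddness of $h_t$. See Appendix A.4. ∎

Up to the factor $\sqrt{\ln n}$, the first bound is the classical rate in dimension $1/\gamma$. The transition occurs at $B/(1-q)=\gamma/\tau^2$, up to a factor $O(\ln^4n)$.

## 6 The Largest Gain on Convex Problems

We now bound the advantage of subsampling on any class $\mathcal C$ of convex problems with $n$ examples. Let $\mathcal C^{(k)}$ be obtained by repeating every example $k$ times. This keeps the objective and the distribution of gradients, and multiplies the dataset size by $k$.

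**Theorem 6.1.** Let $q\ge\max\{1/n,16\delta/\epsilon\}$. If a generalised rate-$q$ optimiser has error at most $\alpha$ on $\mathcal C$, then for every integer $k\ge1$,
$$R_1(\mathcal C^{(k)})\le\alpha+444/k.$$

The proof uses the output of the optimiser on uninformative data as a prior, an idea that appears in Beimel et al. (2013).

*Proof.* Let $\nu_0$ be the output law when all losses are zero, and let $\nu$ be the output law on a given problem in $\mathcal C$. Since $\|\Delta_t\|\le|\mathcal B_t|$, Lemma 3.3 gives
$$\mathrm{KL}(\nu,\nu_0)\le128n^2\mu^2=:\Gamma.$$
By convexity, the mean $\theta_\nu$ of $\nu$ has error at most $\alpha$.

On the repeated problem, make $T=\lceil(kn\mu)^2\rceil$ full-batch releases with $C_t=1$ and $\sigma_t^2=128T/\mu^2$. This schedule is admissible. It provides $\hat g_t=\nabla F(\theta_t)+sZ_t$, where $s^2=128T/(kn\mu)^2\ge1$.

Choose $\theta_t$ to be the mean of the distribution $\nu_{t-1}$ whose density with respect to $\nu_0$ is proportional to $\exp(-\eta\sum_{j<t}\langle\hat g_j,\theta\rangle)$. Define
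$$W_t=\int\exp\Big(\eta\sum_{j\le t}\langle\hat g_j,\theta_j-\theta\rangle\Big)\nu_0(\mathrm d\theta).$$
Then $W_t/W_{t-1}=\int e^{\eta\langle\hat g_t,\theta_t-\theta\rangle}\nu_{t-1}(\mathrm d\theta)$. Integrating out $Z_t$ contributes a factor of at most $e^{2\eta^2s^2}$, because $\|\theta_t-\theta\|\le2$. Hoeffding's lemma bounds the remaining integral by $e^{\eta^2/2}$. Hence $\mathbb E\ln W_T\le3T\eta^2s^2$.

By (2), $\eta\sum_t\langle\hat g_t,\theta_t-\theta_\nu\rangle\le\Gamma+\ln W_T$. Taking expectations and using convexity, the average iterate satisfies
$$\mathbb EF(\hat\theta)-F(\theta_\nu)\le\frac\Gamma{\eta T}+3\eta s^2.$$
The minimum over $\eta$ is $256\sqrt3/k\le444/k$. ∎

**Proposition 6.2.** Let $\epsilon=1$, $\delta=1/n$ and $n$ be large. There is a convex class $\mathcal C$ on which a generalised optimiser has error $\lesssim(\ln n)/n$, while
$$R_1(\mathcal C^{(k)})\gtrsim\frac1{k\ln^{5/2}n}\qquad\text{for all }k\le n/\ln^3n.$$

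*Proof.* See Appendix A.4. ∎

## 7 DP-SGD without Modifications

By *projected DP-SGD* we mean the iteration $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta Y_t)$ from $\theta_1=0$, with Euclidean projection and constant hyperparameters, which returns its last iterate.

**Theorem 7.1.** Let $n\ge d/\mu^2$ be even. There are a compact convex domain in $\mathbb R^{2d+1}$ and a class of 1-Lipschitz linear problems with the following properties.

1. One step of projected DP-SGD with $q=1/2$ has error $\lesssim\tau\,(d/(n\mu^2))^{1/4}$ on every problem.
2. Every full-batch optimiser has worst-case error $\gtrsim\tau$.

*Proof.* The subsampling noise points in one of two opposite directions, and the projection maps both to minimisers. See Appendix A.5. ∎

**Theorem 7.2.** There are universal constants $q\in(0,1)$, $T$ and $c_1$ with the following property. For every $d\ge c_1$ there is a family of distributions over losses that, on the unit ball, take values in $[0,3/2]$ and are $c_1$-Lipschitz and $c_1$-smooth, such that for $n$ i.i.d. examples:

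1. If $n\ge c_1d/\mu^2$, then $T$ steps of projected DP-SGD at rate $q$ reach population risk 0 with probability at least $0.99$, for every distribution in the family.
2. If $n\le e^{d/10}/\mu$, then every full-batch optimiser has population risk 1 with probability at least $0.99$, for some distribution in the family.

*Proof.* The risk is flat outside a well in a hidden plane. Fresh batches explore this plane, while the full batch reveals only one direction in it. See Appendix A.6. ∎

Each family is an orbit under orthogonal maps that preserve the domain. Full-batch projected DP-SGD therefore has the same error on all members of a family. Its lower bounds thus hold on each member, even with hyperparameters tuned to that member.

**Limitations.** The lower bounds concern the optimisers of Definition 3.1. A full-batch method that also makes a private second-moment query falls outside them. The algorithms of Section 5 know the class parameters, store $d\times d$ matrices and use order $(n\mu)^2$ steps. The constraint on the domain matters, since some unconstrained problems already have dimension-free rates (Song et al., 2021). The problems in this section are constructed, and we make no claim about the size of the effect in neural networks.

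## 8 Discussion

Our results are consistent with the theorems of Räisä et al. (2024). Lemma 3.2 confirms that subsampling cannot lower the effective noise by more than a constant factor, and our lower bounds rely on this. Their limit fixes $q$ and lets $T\to\infty$, so that $\sigma\to\infty$ and the known term in (3) swamps the other. Our measurement stage keeps the two terms comparable.

Worst-case convergence bounds miss the effect because (5) is independent of $q$ at $\rho=1$. Weak alignment is enough to reveal it. Suppose that $\theta^*=M^sw$ with $\|w\|\le8$ and $0<s<1$. Splitting the spectrum at a small $\tau$ places the problem in $\mathcal P(\tau^{1-s}/8,\,8\tau^s)$. For $d\ge n$, $\delta=1/n$ and fixed $\epsilon$, small batches then give error $\tau^{1+s}$ up to logarithmic factors. The first family of Appendix A.2 with $\gamma=1/8$ satisfies the same condition, so the full-batch error remains of order $\tau$.

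The preconditioner $H$ takes its longest steps where the gradients vary most. Adam scales steps in the opposite way, which suggests that common optimisers make little use of this information.

## 9 Conclusion

We determined how the optimal error of private convex optimisation from noisy gradients depends on the batch size under a source condition, and found that it increases. The resulting saving in data is at most of order $1/\alpha$ on convex problems and can be exponential on non-convex ones. Subsampling can therefore improve utility as well as save compute. Obtaining the rate (5) with memory close to that of DP-SGD remains open.

## A Missing proofs

### A.1 Proof of Lemma 3.2

**Part 1.** Put $a=1+\lceil2\lambda/\epsilon\rceil$, so that $a\le4\lambda/\epsilon\le\sigma_t^2/4$. For one step with noise $\sigma$, the binomial theorem gives
$$\mathbb E_Q(\mathrm dP/\mathrm dQ)^a=\mathbb E\exp\Big(\tbinom K2/\sigma^2\Big),\qquad K\sim\mathrm{Bin}(a,q).$$
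Split the $a$ trials into two groups by fair coins, and let $K_1,K_2$ count the successes in each group. Averaging over the split gives $\binom K2=2\,\mathbb E_{\rm split}K_1K_2$. By Jensen's inequality, the moment is at most $\mathbb Ee^{2KK'/\sigma^2}$, where $K'$ is an independent copy of $K$.

For $t\in[0,1]$ we have $\mathbb Ee^{tK}\le e^{2aqt}$. Using this twice gives
$$\mathbb Ee^{2KK'/\sigma^2}\le\mathbb Ee^{4aqK/\sigma^2}\le e^{8a^2q^2/\sigma^2}.$$
The Rényi divergence of the composition therefore satisfies $D_a(P\|Q)\le16a\Lambda\le\epsilon/2$. For this pair, $D_a(Q\|P)\le D_a(P\|Q)$ (Mironov et al., 2019). A bound $r$ on both divergences implies $(r+\lambda/(a-1),\delta)$-DP (Mironov, 2017), which proves the claim.

**Part 2.** Let $s^2=\sum_t\sigma_t^{-2}$. The statistic $\sum_ty_t/(s\sigma_t^2)$ is standard normal under $Q$. Under $P$ it has an independent shift $X\in[0,s]$ with mean $qs=\sqrt\Lambda$.

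Let $\bar\Phi$ be the normal tail, and choose $z>0$ with $\bar\Phi(z)=\delta/\epsilon\le\sqrt\delta/10$. The inequality $(z+y)^2\le2z^2+2y^2$ gives $\bar\Phi(z)\ge e^{-z^2}/(2\sqrt2)$, so $z^2\ge\lambda/2$. Admissibility implies
$$\mathbb E\bar\Phi(z-X)\le(e^\epsilon+\epsilon)\bar\Phi(z).$$
In particular, $\Pr(X\ge z)\le8\delta/\epsilon\le q/2$, and hence $x:=\mathbb E\min\{X,z\}\ge\sqrt\Lambda/2$.

The function $y\mapsto\bar\Phi(z-y)$ is increasing, and convex for $y\le z$. Thus $\bar\Phi(z-x)\le e^{2\epsilon}\bar\Phi(z)$. Since $-(\ln\bar\Phi)'(y)\ge y$ and $x\le z$, we get $zx/2\le2\epsilon$. Therefore $\Lambda\le64\epsilon^2/z^2\le128\mu^2$. ∎

### A.2 The lower bound in Theorem 5.2

We use Assouad's method. For $s\in\{\pm1\}^k$, let $v_s$ be a unit vector with $k$ designated coordinates equal to $\phi s_j/\sqrt k$, whose other coordinates do not depend on $s$.

**Lemma A.1.** Consider problems with objectives $-\alpha\langle v_s,\theta\rangle$ on the unit ball. If changing one sign of $s$ changes the output law by at most $1/2$ in KL divergence, then the average error is at least $\alpha\phi^2/8$.

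*Proof.* By Pinsker's inequality, for uniform $s$ each designated coordinate of $\hat\theta$ fails to have the sign $s_j$ with probability at least $1/4$. Hence $\mathbb E\|\hat\theta-v_s\|^2\ge\phi^2/4$. On the unit ball, $1-\langle v_s,\hat\theta\rangle\ge\|\hat\theta-v_s\|^2/2$. ∎

All losses below are linear, so we specify their gradients.

**First family.** Let $p=\lceil\gamma n/2\rceil\le\gamma n$, and let $1\le a\le n/4$ be an integer. Take $p+a$ gradients $-v$ and $p$ gradients $v$, and set the others to zero. With $\alpha=a/n$, the objective is $-\alpha\langle v,\theta\rangle$ and $M=\frac{2p+a}nvv^\top$. The problem lies in $\mathcal L(\gamma)\subseteq\mathcal P(\gamma,0)$.

For any odd $h_t$, the batch sum is $-Sh_t(v)$, where $S$ is the signed count of sampled examples. If $\alpha\ge\kappa$, then
$$\mathbb ES^2=q^2a^2+q(1-q)(2p+a)\le4q^2n^2\alpha^2.\tag{6}$$
Indeed, $q(1-q)\gamma n=q^2n^2\kappa^2$ handles the term with $p$, and also the term with $a$ when $a\le\gamma n$. When $a>\gamma n$, we have $qa\ge1$ and so $qa\le q^2a^2$.

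Choose $a=\lceil n\max\{\tau,\kappa\}\rceil$. Since $n\tau\ge1$, we have $\alpha\le2\max\{\tau,\kappa\}\le1/4$. Take $v=v_s$ with $k=d-1$ and $\phi=\tau/(64\alpha)$. Clipping multiplies $v_s$ by a factor of at most 1, and neighbours satisfy $\|v_s-v_{s'}\|^2=4\phi^2/k$. By Lemma 3.3 and (6), their divergence is at most $2048\alpha^2\phi^2/\tau^2=1/2$. Lemma A.1 gives
$$R_q\gtrsim\tau^2/\alpha\gtrsim\min\{\tau,\tau^2/\kappa\}.\tag{7}$$

**Second family.** Let $r\le\min\{d,n/2\}$ and $\beta\le1/2$. For each $j\le r$ and each sign, take $\lfloor n/(2r)\rfloor$ gradients $-\frac12(\pm e_j+\beta v_s)$, and set the others to zero. The fraction $f$ of nonzero gradients is at least $1/2$. With $\Pi_r$ projecting onto the first $r$ coordinates,
$$F(\theta)=-\tfrac{f\beta}2\langle v_s,\theta\rangle,\qquad M=\tfrac f4\big(\Pi_r/r+\beta^2v_sv_s^\top\big).$$
The nonzero gradients have norm at least $1/4$. On such vectors, $h_t$ is the projection onto the ball of radius $\max\{C_t,1/4\}$ divided by that radius, so it is 4-Lipschitz. Neighbours therefore satisfy $\|\Delta_t\|\le4|\mathcal B_t|\beta\phi/\sqrt k$, and their divergence is at most $2048n^2\mu^2\beta^2\phi^2/k$. Choosing $\beta=\sqrt k/(64n\mu\phi)$ gives error $\gtrsim\phi\sqrt k/(n\mu)$. We use this twice.

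First take $k=r=\min\{d,\lfloor1/(8\gamma)\rfloor\}$, $\phi=1$ and $v_s$ in the range of $\Pi_r$. Then $M$ has the same range and $M\succeq\gamma\Pi_r$, so the problems lie in $\mathcal P(\gamma,0)$. This gives
$$R_q\gtrsim\tau\min\{1,1/\sqrt{\gamma d}\}.\tag{8}$$

Next suppose $\rho\ge\tau$. Take $r=1$, $k=d-1$, $\phi=\rho$, and let $v_s$ have first coordinate $b=\sqrt{1-\rho^2}$. The vector $w=4be_1/(f(1+\beta^2b^2))$ has norm at most $8\le1/\gamma$. The point $Mw$ is a convex combination of $be_1$ and $v_s$, so it is within $\rho$ of $v_s$. Thus $R_q\gtrsim\rho\tau$. For $\rho<\tau$, the same bound follows from (7).

Both uses have $\beta\le1/64$. Combining the last bound with (7) and (8) proves the theorem. ∎

### A.3 Proof of Corollary 5.3

For the upper bound, compare with the population minimiser $\theta^*$, and include the sample in all expectations in Lemma 4.2. We have $\mathbb E\,u^\top Au\le2$ and
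$$\mathbb E\|(A-\mathbb EA)u\|^2\le\frac{\mathbb E\langle g_1,u\rangle^2}{\gamma^2n}\le\frac2{\gamma n}.$$
The proof of Theorem 5.2 thus applies with $\rho^2+2/(\gamma n)$ in place of $\rho^2$ in $\phi^2$. The measurement stage is used only when $\tau\le\kappa\le\gamma$, so the extra error is $\lesssim\tau/\sqrt{\gamma n}\le n^{-1/2}$. Symmetrisation and Rademacher contraction bound the expected supremum of population minus empirical risk by $2/\sqrt n$.

For the lower bound, sample examples uniformly with replacement from the problems of Appendix A.2. Apply Lemma 3.3 conditionally on the sampled indices, and average. The second family is unchanged. For the first, $\mathbb ES^2\le q^2a^2+q(2p+a)$, so (7) holds with $\kappa'=\sqrt{\gamma/(qn)}$ in place of $\kappa$.

Gradients $\pm e_1$ with mean $\pm e_1/(4\sqrt n)$ give the usual two-point lower bound of order $n^{-1/2}$. If $q\le1/2$, then $\kappa'\le\sqrt2\kappa$ and we are done. If $q>1/2$, then $\kappa'\le n^{-1/2}$, and $n^{-1/2}+\min\{\tau,\tau^2\sqrt n\}\ge\tau$. ∎

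### A.4 Proofs of Theorem 5.4 and Proposition 6.2

**Theorem 5.4, part 1.** We build subspaces $V_j$, starting from $V_0=\{0\}$, such that
$$\dim V_j\le j/\gamma,\qquad\operatorname{dist}(g,V_j)\le2^{-j}\|g\|\quad\text{for all }g\in V.\tag{9}$$
Suppose (9) holds at $j$, and let $\Pi$ project onto $V_j$. Put $G=(\Pi+2^j(I-\Pi))/\sqrt2$ and $h_t(g)=Gg/\max\{1,\|Gg\|\}$. By (9), $\|Gg\|\le\|g\|$ on $V$, so no gradient is clipped.

Form $X_1,\dots,X_m$ as in Section 4, with $m=\lceil c_2d\ln^3n\rceil$ for a large constant $c_2$. We run $J=\lceil\log_2d\rceil$ rounds, at total cost $2Jm/(n\kappa)^2$. Since $d\le n^2$, this is at most $\mu^2/256$ when $c$ is small, and then $m\le n^2$. As in Theorem 5.2, $\sigma^2\ge16\lambda/\epsilon$.

The $X_i$ have covariance $\Sigma=I+GMG/\gamma$. The nonzero eigenvalues of $GMG$ are those of $M^{1/2}G^2M^{1/2}\succeq M/2$. Hence $\Sigma^{-1}$ has eigenvalues at most $2/3$ on $GV$, and equals the identity on its orthogonal complement.

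Let $\hat\Sigma=\frac1m\sum_iX_iX_i^\top$ and $\tilde X_i=\Sigma^{-1/2}X_i$. Each coordinate of $\tilde X_i$ has variance 1, and is a Gaussian plus independent centred terms bounded by 1. Bernstein's inequality gives $\|\tilde X_i\|^2\le L$ for some $L\asymp d\ln^2n$, except with probability $n^{-8}$. By the fourth-moment bound of Lemma 4.1, setting $\tilde X_i$ to zero on that exception changes its second moment by at most $2n^{-4}$ in operator norm.

We apply the matrix Chernoff bound (Tropp, 2012). For $m$ i.i.d. positive semidefinite matrices of norm at most $L$, whose mean has spectrum in $[a,b]$, and for $t\in(0,1)$, the average has spectrum in $[(1-t)a,(1+t)b]$ except with probability $2de^{-t^2ma/(3L)}$. Thus, with probability $1-O(n^{-2})$,
$$0.99\,\Sigma\preceq\hat\Sigma\preceq1.01\,\Sigma,\qquad\text{and so}\qquad\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le1/99.$$

Let $W$ be spanned by the eigenvectors of $\hat\Sigma^{-1}$ with eigenvalue at most $5/6$. Weyl's inequality gives $\dim W=\dim V$. The theorem of Davis & Kahan (1970) bounds $\|(I-\Pi_W)\Pi_{GV}\|$ by the norm of the perturbation divided by the gap $5/6-2/3$, which gives less than $1/4$.

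Set $V_{j+1}=V_j+W$. For $g\in V$ and $w=\Pi_WGg$,
$$(I-\Pi)\big(g-\sqrt2\,2^{-j}w\big)=\sqrt2\,2^{-j}(I-\Pi)(Gg-w).$$
The right side has norm at most $2^{-j-1}\|g\|$, which proves (9) at $j+1$.

Finally, take $H=\Pi_{V_J}+4^{-J}(I-\Pi_{V_J})$. If all rounds succeed, then $\|\theta^*\|_{H^{-1}}^2\le2$ and $\operatorname{tr}H\le J/\gamma+1$. Lemma 4.2, applied conditionally, gives the stated error. Failure contributes $O(Jn^{-2})$. ∎

**Theorem 5.4, part 2.** Use the first family of Appendix A.2 with $a=\lfloor n\tau/64\rfloor$ and $v$ uniform on $\{\pm d^{-1/2}\}^d$. Since $n\tau\ge\sqrt d\ge64$, we have $\alpha\ge\tau/128\ge\kappa$. By Lemma 3.3 and (6), the output has divergence at most $256n^2\mu^2\alpha^2\le d/16$ from the output on the zero problem.

On the zero problem, $\hat\theta$ is independent of $v$, so $\mathbb Ee^{(d/2)\langle\hat\theta,v\rangle}\le e^{d/8}$. Inequality (2) then gives $\mathbb E\langle\hat\theta,v\rangle\le3/8$ on the actual problem. The average error is therefore at least $\alpha/2\ge\tau/256$. ∎

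**Proposition 6.2.** Take $\mathcal C=\mathcal L(1/8)$, $qn=256\ln n$, and the largest $d$ allowed by part 1. Then $\tau\asymp\ln^{-5/2}n$, and part 1 gives error $\lesssim(\ln n)/n$.

On $\mathcal C^{(k)}$, repeat the proof of part 2 with $a=\lfloor n\tau/(64k)\rfloor\ge1$. The full batch has $S=ka$, so the divergence is at most $64\mu^2k^2a^2\le d/64$. The error is at least $a/(2n)\gtrsim\tau/k$. ∎

### A.5 Proof of Theorem 7.1

Let $\Theta$ be the convex hull of the points $(s,y,2sy)$ with $s\in\mathbb R$, $y\in\mathbb R^d$ and $s^2+\|y\|^2\le1$. Write its points as $(x,z)\in\mathbb R^{d+1}\times\mathbb R^d$. Both blocks have norm at most 1.

For $v\in\{\pm d^{-1/2}\}^d$, put $u=(1,v)/\sqrt2$, $\alpha=\tau/64$ and
$$\ell_i(x,z)=-\tfrac12\big((-1)^i\langle u,x\rangle+\alpha\langle v,z\rangle\big).$$
The points $(\pm u,v)\in\Theta$ are minimisers, and the error at $(x,z)$ is $\frac\alpha2(1-\langle v,z\rangle)$.

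**Part 1.** The generating points satisfy
$$2s\langle v,y\rangle\ge2\langle u,x\rangle^2-1\ge\pm4\langle u,x\rangle-3.$$
By linearity, the following holds on all of $\Theta$ for both signs:
$$1-\langle v,z\rangle\le4\big(1\mp\langle u,x\rangle\big).\tag{10}$$
Take $C_1=\eta=1$ and $\sigma=12/\mu$, which is admissible. Then $-Y_1=\frac12(Su,\alpha|\mathcal B_1|v)-\sigma Z_1$, where $S+n/2\sim\mathrm{Bin}(n,1/2)$.

The output $\hat\theta=(x,z)$ maximises $\langle-Y_1,\theta\rangle-\|\theta\|^2/2$ over $\Theta$. For $S\ne0$, comparing it with $(\operatorname{sgn}(S)u,v)$ gives
$$\tfrac12|S|\big(1-\operatorname{sgn}(S)\langle u,x\rangle\big)\le1+3\sigma\|Z_1\|.$$
For $t\ge1$ we have $\Pr(|S|<t)\lesssim t/\sqrt n$. With (10), this yields
$$\mathbb E[1-\langle v,z\rangle]\lesssim t/\sqrt n+\sqrt d/(\mu t).$$
Choose $t=(nd/\mu^2)^{1/4}$.

**Part 2.** All gradients have the same norm, which is at least $1/2$, so their $x$-blocks cancel under any clipping threshold. Changing one sign of $v$ gives $\|\Delta_t\|\le2n\alpha/\sqrt d$, and hence divergence at most $256\alpha^2/\tau^2<1/2$. Apply Lemma A.1 to the $z$-block with $\phi=1$. ∎

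### A.6 Proof of Theorem 7.2

Fix a small constant $\omega>0$. In this proof, constants hidden by $O(\cdot)$ do not depend on $\omega$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to 0 on $[0,\omega]$ and to 1 on $[\omega+\omega^2,\infty)$.

For an orthonormal pair $(v,v')$, draw $x$ uniformly from the unit circle in its span, and set
$$\ell(\theta)=\chi(\|\theta-v\|)\big(1+\tfrac12\langle x,\theta\rangle\big).$$
The population risk is $\chi(\|\theta-v\|)$. The Lipschitz and smoothness constants on the unit ball depend only on $\omega$.

**Part 1.** Take $T=\lceil\omega^{-3/2}\rceil$, $C_t=1/2$, $\sigma=12\sqrt T/\mu$ and $\eta=q^{-3/4}n^{-1/2}$. The schedule is admissible by Lemma 3.2.

Write $\sum_{i\in\mathcal B_t}x_i=N_t+O_t$, where $N_t$ sums the examples sampled for the first time. Given the batches, the $N_t$ are independent and rotation invariant in the plane. Hence the $U_t=-N_t/\|N_t\|$ are independent and uniform on the circle. If $N_t=0$, draw $U_t$ uniformly.

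We have
$$\mathbb E\|\eta O_t\|^2\le T\sqrt q,\qquad\mathbb E\sum_t\eta\sigma\|Z_t\|\le12\,T^{3/2}q^{-3/4}\sqrt{d/(n\mu^2)}.$$
If $qT\le1/2$, then as $n\to\infty$ the vector $q^{1/4}\eta N_t$ converges to an isotropic planar Gaussian with coordinate variance at least $1/4$. This convergence does not involve $d$. Choose $q$ small in terms of $\omega$, and then $c_1$ large. With probability at least $1-\omega$,
$$\eta\|N_t\|\ge6/\omega^2\ \text{ and }\ \eta\|O_t\|\le1\ \text{ for all }t,\qquad\sum_t\eta\sigma\|Z_t\|\le\omega^2.\tag{11}$$

Assume (11). If $\|\theta_t-v\|\ge\omega+\omega^2$, then $\theta_t-\eta Y_t$ is within distance 3 of $\eta\|N_t\|U_t$, and so $\|\theta_{t+1}-U_t\|\le\omega^2$.

Except with probability $O(T\omega^2)+(1-\omega/\pi)^T=O(\sqrt\omega)$, no distance $\|U_t-v\|$ is within $2\omega^2$ of $\omega$, and at least one is below $\omega$. Let $t^*$ be the first time this happens. By induction, $\|\theta_t-v\|\ge\omega+\omega^2$ for $t\le t^*$, and $\|\theta_{t^*+1}-v\|\le\omega-\omega^2$.

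All gradients vanish within distance $\omega$ of $v$, and projection does not increase the distance to $v$. By (11), the remaining iterates stay in this region. The final risk is therefore 0 with probability $1-O(\sqrt\omega)$.

**Part 2.** Draw $(v,v')$ uniformly. Consider a reference run of the optimiser on the losses $1+\frac12\langle x_i,\theta\rangle$. All its gradients have norm $1/2$, so this run depends on the data only through $\bar x=\sum_ix_i$.

The angle $\varphi$ between $\bar x$ and $v$ is uniform. Condition on $|\sin\varphi|\ge4\omega$, which has probability $1-O(\omega)$. Given $\bar x$, $\varphi$ and the reference run, $v$ is uniform on a sphere of radius $|\sin\varphi|$ in an affine hyperplane.

A ball of radius $2\omega$ meets this sphere in a cap of angular radius at most $\pi/6$. On the unit sphere of $\mathbb R^k$, the cap $\{y_1\ge t\}$ has measure at most $e^{-kt^2/2}$ (Ball, 1997). Each query of the reference run, and its output, is therefore within $2\omega$ of $v$ with probability at most $e^{-3(d-1)/8}\le e^{-d/4}$.

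The reference and actual gradients agree outside this ball, so $\mathbb E\|\Delta_t\|^2\le4n^2e^{-d/4}$ in the reference run. Average the first inequality of Lemma 3.3 over the data and use Lemma 3.2. The joint laws of data and output then have divergence at most $256n^2\mu^2e^{-d/4}$.

By Pinsker's inequality, the actual output is within $2\omega$ of $v$ with probability at most
$$O(\omega)+e^{-d/4}+12\,n\mu\,e^{-d/8}.$$
The same bound holds for some fixed pair $(v,v')$, and outside this event the risk is 1. Since $n\mu\le e^{d/10}$, choosing $\omega$ small and $c_1$ large proves both parts. ∎
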